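# Convergence in Probability of Compressed Annealing with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compressed annealing applies simulated annealing to a penalized objective whose penalty multiplier, the "pressure," changes during the run. Ohlmann, Bean and Henderson (2004) found a necessary and sufficient condition for its convergence in probability. They assume one multiplier, prescribed monotone schedules, and a level irreducible neighborhood structure. We allow any number of multipliers and any strongly connected neighborhood structure on a finite set. We also let a feedback rule raise or lower the parameters at every step, within deterministic windows, in response to the whole history of the run. The windows must satisfy a regularity condition, which holds for pressure windows of fixed absolute or relative width around the schedules of the earlier paper. We prove two necessary and sufficient conditions, each the divergence of a series defined by cheapest spanning forests. The first decides convergence uniformly over all rules. The second decides whether any rule converges. For windows of zero width on a level irreducible structure, both reduce to the earlier condition.

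Keywords: simulated annealing, adaptive penalty methods, constrained optimization.

## 1 Introduction

Consider the problem

$$\begin{array}{ll} \mathbf{CP} & \text{minimize}\quad f(x)\\ & \text{subject to:}\quad p_i(x)=0,\quad i=1,\dots,m,\qquad x\in\mathcal S,\end{array}$$

where $\mathcal S$ is finite and $p_i(x)\ge0$ measures the violation of the $i$th constraint. We assume that the set $\mathcal G^*$ of global minima is a nonempty proper subset of $\mathcal S$. When feasible solutions are hard to connect by local moves, it is natural to search all of $\mathcal S$ and charge for the violations.

### 1.1 Adaptive Penalties and Annealing

Compressed annealing runs the Metropolis algorithm on $f+\sum_i\lambda^ip_i$ while varying the temperature $\tau$ and the pressures $\lambda^i$. Yao (2000) and Robini et al. (2002) give sufficient conditions for convergence with a growing penalty, and Del Moral and Miclo (1999) treat time-dependent energies.

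Ohlmann et al. (2004) obtain an exact condition for $m=1$ and prescribed schedules $\tau_k\downarrow0$, $\lambda_k\uparrow\infty$. They assume level irreducibility, the counterpart of the weak reversibility of Hajek (1988). Under this assumption the algorithm converges in probability to $\mathcal G^*$ if and only if

$$\sum_k\exp\left(-[S^*+\lambda_kP^*]/\tau_k\right)=\infty,\tag{1}$$

where $S^*+\lambda P^*$ is the depth of the deepest nonglobal local minimum at large pressure $\lambda$.

For chains driven by one prescribed temperature, reversibility can be dispensed with. Tsitsiklis (1989) characterizes the convergent schedules in that case, even when the transition probabilities are known only up to constant factors. See also Connors and Kumar (1989), Trouvé (1996) and Catoni (1999). Landim and Xu (2016) and Freidlin and Koralov (2017) analyze families of time-homogeneous chains with several scales, under comparability conditions related to our Assumption 2.

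In practice, multipliers are often adjusted by feedback. They are raised when the search has been infeasible and lowered when it has been feasible, as in Hadj-Alouane and Bean (1997). Wah et al. (2007) prove convergence for a particular annealing scheme with random multiplier updates. We know of no exact condition that covers general feedback. The difficulty is that a change in pressure of fixed size multiplies transition probabilities by a factor exponential in $1/\tau$. The process also need not be Markov.

### 1.2 Motivation of the Results

We ask two questions about an algorithm whose parameters may be chosen freely within given windows. When is convergence guaranteed, whatever the feedback does? When is convergence impossible, however well the feedback is designed?

Theorem 1 answers both questions for regular windows and every strongly connected neighborhood structure, with the guarantee understood uniformly over rules. It therefore extends both halves of the theorem of Ohlmann et al. It also removes level irreducibility from their setting of prescribed schedules.

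In their level irreducible setting, the theorem measures how much feedback (1) tolerates. Letting the pressure deviate from $\lambda_k$ by a small constant changes $S^*$ linearly and leaves $P^*$ unchanged. Relative deviations behave differently. If some feasible state has no feasible path to $\mathcal G^*$, then any positive relative tolerance admits a rule that fails, however slowly one cools. Bergin and Lipman (1996) found a related sensitivity of stationary distributions to state-dependent mutation rates.

We describe the windows in §2. The model, the main result and its consequences are in §3. In §4 we construct Lyapunov functions, which give sufficiency in §5 and necessity in §6. The proof is completed in §7.

## 2 Dynamics

Let $\nu=|\mathcal S|$. Each state $x$ has a neighborhood $N(x)\subseteq\mathcal S\setminus\{x\}$. We call $(x,y)$ an *arc* if $y\in N(x)$.

**Assumption 1.** *The directed graph of arcs is strongly connected.*

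A *setting* is a vector $u=(u^0,\dots,u^m)\in\mathbb R^{m+1}$, interpreted as $(1/\tau,\lambda^1/\tau,\dots,\lambda^m/\tau)$. Put

$$v(x,u)=u^0f(x)+\sum_{i=1}^mu^ip_i(x),\qquad V(x,y,u)=[v(y,u)-v(x,u)]^+.$$

At step $k$ in state $x$, the setting must lie in a deterministic *window* $U_k(x)$. This is a product of $m+1$ compact intervals, any of which may be a point. Let $\theta_k$ be the vector of all endpoints of these intervals, over all states. Let $\Theta$ be the cone of all possible such vectors.

**Assumption 2.** *The sequence $(\theta_k)$ is regular: for every linear form $\ell$, the sequence $\ell(\theta_k)$ is either eventually zero, or eventually monotone and unbounded.*

For example, let $m=1$, $\tau_k\downarrow0$ and $\lambda_k\uparrow\infty$. Suppose each endpoint is a fixed linear combination of $1/\tau_k$ and $\lambda_k/\tau_k$. Then $\ell(\theta_k)=(c_0+c_1\lambda_k)/\tau_k$. Unless $c_0=c_1=0$, this is eventually, up to sign, a product of two positive nondecreasing sequences, one of them unbounded.

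Assumption 2 therefore holds when the temperature is $\tau_k$ and the pressure ranges over $[\lambda_k-w,\lambda_k+w]$, over $[\lambda_k,(1+\epsilon)\lambda_k]$, or over a fixed interval. Iterating the argument covers several nominal multipliers, provided that $\lambda_k^1$ and the ratios $\lambda_k^{i+1}/\lambda_k^i$ increase to infinity. Only the windows need to be regular. The settings chosen inside them may oscillate arbitrarily.

A set is *semilinear* if it is a finite union of sets defined by finitely many weak or strict affine inequalities. A function is semilinear if it is affine, or identically $+\infty$, on each piece of a finite semilinear partition. We call it *piecewise linear* if all the inequalities and affine functions involved are homogeneous. We use the following standard consequences of Fourier–Motzkin elimination (van den Dries, 1998, Chapters 1 and 6).

- **Elimination.** A set or function defined from semilinear ones by Boolean operations and quantifiers over real variables is semilinear. A function defined in this way from homogeneous inequalities is piecewise linear.
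- **Selection.** If $A$ is a semilinear set of pairs $(\xi,\zeta)$, there is a semilinear map $\zeta(\xi)$ on the projection of $A$ with $(\xi,\zeta(\xi))\in A$. If the inequalities are homogeneous and the fibers are bounded, the map can be taken piecewise linear.

A *price sequence* with *offset* $L\in\mathbb R$ is a sequence that satisfies $s_k=\ell(\theta_k)+L\ge0$ for all large $k$, where $\ell$ is a linear form.

**Lemma 1.** *Let $(s_k)$ be a price sequence with offset $L$.*

*(a) Membership of $(\theta_k,s_k)$ in a given semilinear set is eventually constant. Hence, along this sequence, a semilinear function is eventually given by one of its pieces and is eventually monotone. Any two such functions are eventually ordered.*

*(b) Let $g\ge0$ be finite and piecewise linear on $\Theta\times[0,\infty)$. Either $g(\theta_k,s_k)=0$ for all large $k$, or $g(\theta_k,s_k)>0$ for all large $k$. In the second case*

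$$\liminf_k g(\theta_k,s_k)\ge\gamma|L|,$$

*where $\gamma>0$ depends only on $g$. In that case also $g(\theta_k,s_k)\to\infty$ if $L=0$.*

*Proof.* An affine function of $(\theta_k,s_k)$ is a constant plus a linear form in $\theta_k$. It is therefore eventually monotone and eventually of constant sign, which gives (a).

For (b), eventually $g(\theta_k,s_k)=\ell'(\theta_k)+cL$, where $\ell'$ is linear and $c$ is one of the finitely many slopes of $g$ in $s$. If $\ell'(\theta_k)$ is unbounded, it tends to $+\infty$ because $g\ge0$. Otherwise $g(\theta_k,s_k)=cL$ eventually. Take for $\gamma$ the least nonzero absolute slope, or $1$ if there is none. $\square$

## 3 Controlled Chain Model and Terminology

A *rule* chooses a setting $u_k\in U_k(Y(k))$ at each step, using the history of the run and possibly independent randomization. It is *memoryless* if $u_k$ is a deterministic function of $k$ and the current state $Y(k)$.

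Let $\mathcal F_k$ be the information available once $u_k$ has been chosen. The process moves according to

$$\mathbb P\{Y(k+1)=y\mid\mathcal F_k\}=\Gamma_k(y)\,e^{-V(Y(k),y,u_k)},\qquad y\in N(Y(k)),$$

and otherwise stays where it is. The law of $Y(0)$ is arbitrary and fixed. The factors $\Gamma_k(y)$ are given functions of $(Y(0),u_0,\dots,Y(k),u_k)$ for which these probabilities sum to at most one.

**Assumption 3.** *There is a constant $K\ge1$ with $K^{-1}\le\Gamma_k(y)\le K$.*

This covers a fixed proposal matrix, adaptive proposal probabilities bounded away from zero, and Barker acceptance. Assumptions 1–3 are in force unless we say otherwise. For $B\subseteq\mathcal S$, write

$$M_n(B)=\sup_{\text{rules}}\mathbb P\{Y(n)\in B\}.$$

We identify a state with the corresponding singleton.

### 3.1 Spanning the Solution Space

Fix $\theta\in\Theta$, with windows $U(x)$. A *profile* $\sigma$ assigns a setting $\sigma(x)\in U(x)$ to each state.

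A *forest* $F$ is a set of arcs with no directed cycle and at most one arc leaving each state. States with no outgoing arc are its *roots*, and following the arcs *leads* each state to a unique root. Such graphs are a basic tool of Freidlin and Wentzell (1984). Given a *price* $s\ge0$, define the cost

$$c(F)=\sum_{(x,y)\in F}V(x,y,\sigma(x))+s\cdot\#\{\text{roots of }F\}.$$

A forest of least cost is *optimal* for $(\sigma,s)$. For nonempty $B$, put

$$\Delta^\sigma(y,B,s)=\min\{c(F):F\text{ leads }y\text{ to a root in }B\}-\min_Fc(F),$$

$$\underline\Delta(y,B,s)=\min_\sigma\Delta^\sigma(y,B,s),\qquad\overline\Delta(y,B,s)=\max_\sigma\Delta^\sigma(y,B,s).$$

These quantities are finite by Assumption 1, and they are continuous in $s$.

### 3.2 Definition of Depths

The *depth* of $x$ under the profile $\sigma$ is

$$h^\sigma(x)=\sup\{s\ge0:x\text{ is a root of a forest optimal for }(\sigma,s)\}\in[0,\infty].$$

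The set is nonempty because the empty forest is optimal at $s=0$. The *upper* and *lower depths* of $B$ are

$$\overline h(B)=\sup_\sigma\max_{x\in B}h^\sigma(x),\qquad\underline h(B)=\inf_\sigma\max_{x\in B}h^\sigma(x).$$

A rule can also store probability in one state and later release it into another. To account for this, say that $y$ *feeds* $x$ if $\underline\Delta(y,x,s)=0$ for some $s\ge0$. Every state feeds itself. The *relay depth* of $x$ is

$$D(x)=\max\{\overline h(y):\text{there is a chain }y=y_0,\dots,y_r=x\text{ in which each state feeds the next}\}.$$

Put $B^*=\mathcal S\setminus\mathcal G^*$ and $D^*=\max_{x\in B^*}D(x)$. A subscript $k$ on any of these quantities means evaluation at $\theta_k$.

By elimination, $\underline\Delta$ and $\overline\Delta$ are piecewise linear in $(\theta,s)$, and $\overline h$, $\underline h$ and $D$ are piecewise linear in $\theta$. By Lemma 1, each of these depths is eventually infinite or eventually a linear form in $\theta_k$. The feeding relation is eventually constant. We fix one $\gamma>0$ for which Lemma 1(b) holds for all the functions $\underline\Delta(y,B,\cdot)$ and $\overline\Delta(y,B,\cdot)$.

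### 3.3 Necessary and Sufficient Conditions

A rule *converges* if $\mathbb P\{Y(n)\in\mathcal G^*\}\to1$ under it. Convergence is *uniform* if $M_n(B^*)\to0$. We set $e^{-\infty}=0$.

**Theorem 1.** *Under Assumptions 1–3, the following hold.*

*(a) For each state $x$, $M_n(x)\to0$ if and only if $\sum_ke^{-D_k(x)}=\infty$.*

*(b) Convergence is uniform if and only if*

$$\sum_k\exp(-D_k^*)=\infty.\tag{2}$$

*If the global minimum is unique, then $D^*=\overline h(B^*)$, and whenever (2) fails, some memoryless rule does not converge.*

*(c) A convergent rule exists if and only if*

$$\sum_k\exp(-\underline h_k(B^*))=\infty.\tag{3}$$

*When (3) holds, the rule can be taken memoryless.*

#### 3.3.1 Cooling Schedules and Compression Windows

In the next two corollaries, $m=1$, $p=p_1$, $\tau_k\downarrow0$ and $\lambda_k\uparrow\infty$.

We recall the terms of Ohlmann et al. For $\lambda$ above a threshold $\lambda^*$, the function $f+\lambda p$ orders the states lexicographically by $(p,f)$. The topology $(\mathcal S,N,f,p)$ is *level irreducible* if it is strongly connected and accessibility within each sublevel set of this order is symmetric. For $\lambda>\lambda^*$, the least climb in $f+\lambda p$ needed to pass from $x$ to a lower state has the form $S(x)+\lambda P(x)$. The *depth pair* $(S(x),P(x))$ is zero if $x$ is not a local minimum and infinite if $x\in\mathcal G^*$. The pair $(S^*,P^*)$ belongs to the deepest state of $B^*$.

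**Corollary 1.** *Suppose temperature $\tau_k$ and pressure $\lambda_k$ are prescribed. On any strongly connected topology, each state $x$ has a pair $(S'(x),P'(x))$, possibly infinite and depending only on the topology, such that*

$$\mathbb P\{Y(n)=x\}\to0\iff\sum_k\exp\left(-[S'(x)+\lambda_kP'(x)]/\tau_k\right)=\infty.$$

*If the topology is level irreducible, this pair is $(S(x),P(x))$.*

All three parts of Theorem 1 of Ohlmann et al. follow from Corollary 1.

**Corollary 2.** *Suppose the topology is level irreducible, the temperature is $\tau_k$, and the pressure may be chosen in $[\lambda_k-w,\lambda_k+w]$.*

*(a) There are $w_0>0$ and $\kappa_+,\kappa_-\ge0$, depending only on the topology, with the following property. For $0\le w<w_0$, convergence is uniform if and only if (1) holds with $S^*$ replaced by $S^*+\kappa_+w$. A convergent rule exists if and only if (1) holds with $S^*$ replaced by $S^*-\kappa_-w$.*

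*(b) Suppose some feasible state has no feasible path to $\mathcal G^*$. There is $w_1$, depending only on the topology, such that for $w\ge w_1$ and any such schedules, some memoryless rule does not converge. The same holds for the windows $[\lambda_k,(1+\epsilon)\lambda_k]$, for every $\epsilon>0$.*

In the following examples the states lie on a path, with arcs in both directions.

**Example 1.** Let $x,y,g$ have $(f,p)=(1,0),(0,1),(0,0)$. At unit temperature, suppose large pressures $\lambda(x),\lambda(y),\lambda(g)$ are used in the three states. The depth of $y$ is zero. The depth of $x$ is $\lambda(x)-1$ if this is less than $\lambda(g)$, and is infinite otherwise. Thus $\kappa_\pm=1$ for $w<1/2$. For $w\ge1/2$, no schedule makes every rule converge.

**Example 2.** Relay depths cannot be replaced by upper depths in (2). Let $g_1,y,x,z,g_2$ have $(f,p)=(0,0),(2,1),(1,0),(5,0),(0,0)$, and let the pressure range over $[1,3]$.

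At unit temperature, $y$ and $z$ have depth zero. Passing from $x$ to $g_2$ costs $4$ and returning costs $5$, so $\overline h(B^*)\le4$. Now use pressure $1$ at $g_1$ and pressure $3$ at $x$. At price $4$, a forest with roots $x,g_2$ that leads $g_1$ to $x$ is optimal. Thus $g_1$ feeds $x$, and $D(x)=\overline h(g_1)=\infty$.

**Example 3.** Monotonicity of each parameter cannot replace Assumption 2. Let $x,y,z,g$ have $f=0$ and $(p_1,p_2)=(2,0),(1,1),(0,2),(0,0)$. Start at $x$, and propose each neighbor with probability $1/2$. Prescribe $\tau_k=1/(k+1)$ and $\lambda_k^1=2k$. Let $\lambda_k^2=2k$ if $k$ is a square, and $\lambda_k^2=2k+1$ otherwise.

At positive squares all depths in $B^*$ vanish, so (2) holds. At other steps, the moves $x\to y$ and $y\to z$ have probability at most $e^{-k}$. Hence

$$\mathbb P\{Y((i+1)^2)\ne x\mid Y(i^2)=x\}\le4^{-i}+\sum_{i^2<k<(i+1)^2}e^{-k}.$$

These bounds are summable. With positive probability, $Y(i^2)=x$ for all large $i$, so the algorithm does not converge.

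#### 3.3.2 Outline of Proof

For fixed windows, a discounted control problem supplies a Lyapunov function whose size is given by the forest costs. To use such functions while the windows move, we need their total variation in $k$ to be finite.

In §4 we solve the control problem with a constant larger than $K$. This leaves enough slack to replace each sum in the drift inequalities by its largest term. After taking logarithms, the new inequalities are semilinear. Selection and Lemma 1 then give solutions of finite variation. The idea of obtaining finite variation from elimination has a precedent in stochastic games (Bewley and Kohlberg, 1976; Mertens and Neyman, 1981).

In §5 we show that probability found in a state must recently have been in the states that feed it. Those feeders that are no deeper than the state cannot have held it for long. In §6 we show that a convergent series lets probability be stored indefinitely and then delivered to the target.

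## 4 Following the Moving Topography

**Theorem 2.** *There is $C\ge1$, depending only on $\nu$ and $K$, with the following property. Let $B\neq\emptyset$, let $(s_k)$ be a price sequence, and put $\alpha_k=e^{-s_k}$. In each case below there are functions $\phi_k$ on $\mathcal S$ and a summable sequence $\varepsilon_k\ge0$, none depending on the rule, such that for all large $k$*

$$C^{-1}e^{-\Delta_k(y,B,s_k)}\le\phi_k(y)\le Ce^{-\Delta_k(y,B,s_k)},\qquad y\in\mathcal S,\tag{4}$$

*and the stated inequality holds. Here $Z_k=\phi_k(Y(k))$ and $I_k=I\{Y(k)\in B\}$.*

*(a) $\Delta=\underline\Delta$, and under every rule*

$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\le Z_k+\alpha_k(CZ_k-I_k/C)+\varepsilon_k.\tag{5}$$

*(b) $\Delta=\underline\Delta$, and there are profiles $\sigma_k$ such that, when $u_k=\sigma_k(Y(k))$,*

$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\ge Z_k+\alpha_k(Z_k/C-CI_k)-\varepsilon_k.\tag{6}$$

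*(c) $\Delta=\overline\Delta$, and (6) holds under every rule.*

We begin with fixed $\theta$, $s$, $\alpha=e^{-s}$ and $K'\ge1$. Take a profile $\sigma$ and factors $g(y,z)\in[1/K',K']$. Let $Q$ be the generator with rates $q(y,z)=g(y,z)e^{-V(y,z,\sigma(y))}$ on the arcs, and put $R_s^{\sigma,g}=\alpha(\alpha I-Q)^{-1}$.

**Lemma 2.** *There is $C_0\ge1$, depending only on $\nu$ and $K'$, such that*

$$C_0^{-1}e^{-\Delta^\sigma(y,B,s)}\le R_s^{\sigma,g}(y,B)\le C_0e^{-\Delta^\sigma(y,B,s)}.$$

*Proof.* Give a forest $F$ the weight $\alpha^{\#\text{roots}}\prod_{(x,z)\in F}q(x,z)$. The matrix-forest theorem (Chebotarev and Agaev, 2002) states that $R_s^{\sigma,g}(y,x)$ is the total weight of the forests leading $y$ to the root $x$, divided by the total weight of all forests. Each weight is within a factor $(K')^\nu$ of $e^{-c(F)}$, and there are at most $\nu^\nu$ forests. $\square$

For $u\in U(y)$ and $g\in[1/K',K']^{N(y)}$, write

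$$Q^{u,g}\phi(y)=\sum_{z\in N(y)}g(z)e^{-V(y,z,u)}(\phi(z)-\phi(y)).$$

Let $\operatorname{opt}$ denote $\max_u\max_g$ in case (a) of Theorem 2, $\max_u\min_g$ in case (b), and $\min_u\min_g$ in case (c).

**Lemma 3.** *In each case the equation*

$$\operatorname{opt}Q^{u,g}\phi(y)=\alpha(\phi(y)-1_B(y)),\qquad y\in\mathcal S,\tag{7}$$

*has a solution of the form $\phi=R_s^{\sigma,g}(\cdot,B)$. With $\Delta$ as in the corresponding case of Theorem 2,*

$$C_0^{-1}e^{-\Delta(y,B,s)}\le\phi(y)\le C_0e^{-\Delta(y,B,s)}.$$

*Proof.* Put $\Lambda=\nu K'$. The map

$$\phi\mapsto\frac{\alpha1_B+\Lambda\phi+\operatorname{opt}Q^{u,g}\phi}{\alpha+\Lambda}$$

preserves order and is a contraction in the maximum norm. Its fixed point solves (7). Choosing optimizers in each state shows that the fixed point equals some $R_s^{\sigma,g}(\cdot,B)$. Lemma 2 now gives the upper bound in cases (a) and (b), and the lower bound in case (c).

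Next fix any profile $\sigma'$, require $u=\sigma'(y)$, and optimize only over $g$. The new fixed point is some $R_s^{\sigma',g'}(\cdot,B)$. The map, and hence its fixed point, has decreased in cases (a) and (b) and increased in case (c). Since $\sigma'$ is arbitrary, Lemma 2 gives the remaining bounds. $\square$

*Proof of Theorem 2.* Take $K'=\nu^2K$. Write the positive solution from Lemma 3 as

$$\phi=\sum_{i=1}^re^{-b_i}1_{A_i},\qquad\mathcal S=A_1\supsetneq\dots\supsetneq A_r\ne\emptyset.\tag{8}$$

For any function of this form, define

$$J^+(y,u)=\sum_{z\in N(y)}\ \sum_{i:\,z\in A_i,\ y\notin A_i}e^{-V(y,z,u)-b_i},$$

$$J^-(y,u)=\sum_{z\in N(y)}\ \sum_{i:\,y\in A_i,\ z\notin A_i}e^{-V(y,z,u)-b_i}.$$

Because the sets are nested, $J^\pm=\sum_ze^{-V(y,z,u)}(\phi(z)-\phi(y))^\pm$. In case (a), equation (7) gives

$$K'J^++\alpha1_B(y)\le J^-/K'+\alpha\phi(y)\tag{9}$$

for all $y$ and all $u\in U(y)$. In the other two cases it gives

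$$K'J^-+\alpha\phi(y)\le J^+/K'+\alpha1_B(y).\tag{10}$$

For each $y$, inequality (10) holds for some $u\in U(y)$ in case (b), and for all $u\in U(y)$ in case (c).

After expansion, each side of (9) or (10) is a sum of at most $\nu^2$ positive terms. Hence $b=(b_i)$ has the following two properties, where an empty maximum is zero.

- (i) With the same quantifiers on $y$ and $u$, the largest term on the left is at most $\nu^2$ times the largest term on the right.
- (ii) For each $y$, $(\nu C_0)^{-1}e^{-\Delta(y,B,s)}\le\max_{i:\,y\in A_i}e^{-b_i}\le C_0e^{-\Delta(y,B,s)}$.

Fix the chain $(A_i)$. The logarithm of each term is semilinear in $(u,s,b)$, and the constraint $u\in U(y)$ is linear in $(u,\theta)$. By elimination, (i) and (ii) define a semilinear set of triples $(\theta,s,b)$.

There are finitely many chains, and we have shown that the projections of their sets cover $\Theta\times[0,\infty)$. By Lemma 1(a), one projection contains $(\theta_k,s_k)$ for all large $k$. For that chain, take a semilinear selection $b(\theta,s)$. Put $b(k)=b(\theta_k,s_k)$ and define $\phi_k$ by (8).

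Each sequence $e^{-b_i(k)}$ is eventually monotone by Lemma 1(a), and is at most $C_0$ by (ii). Therefore

$$\varepsilon_k=\sum_i\left|e^{-b_i(k+1)}-e^{-b_i(k)}\right|$$

is summable, and $|\phi_{k+1}-\phi_k|\le\varepsilon_k$. Property (ii) gives (4) with $C=\max\{\nu^2,\nu C_0\}$.

By (i), $\phi_k$ satisfies (9) or (10) with the right side multiplied by $\nu^4$. Dividing by $\nu^2$ gives, respectively,

$$KJ^+-J^-/K\le\alpha_k(\nu^2\phi_k-\nu^{-2}1_B),\qquad J^+/K-KJ^-\ge\alpha_k(\nu^{-2}\phi_k-\nu^21_B).$$

By Assumption 3, $\mathbb E[\phi_k(Y(k+1))\mid\mathcal F_k]-Z_k$ lies between $J^+/K-KJ^-$ and $KJ^+-J^-/K$, evaluated at $(Y(k),u_k)$. This proves (5) and (6). In case (b), $\sigma_k(y)$ is the setting supplied by (i). $\square$

The same resolvents give the facts about depths that we need later.

**Lemma 4.** *Fix $\theta\in\Theta$.*

*(a) For finite $s\ge0$, $\Delta^\sigma(x,x,s)=0$ if and only if $s\le h^\sigma(x)$. Some profile attains $\overline h(x)$.*

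*(b) If $\Delta^\sigma(y,x,s)=0$, then $h^\sigma(y)\le h^\sigma(x)$. In particular, $D(x)=\overline h(x)$ when all windows are points.*

*(c) Let $(\Delta,h)$ be either $(\underline\Delta,\overline h)$ or $(\overline\Delta,\underline h)$. For each finite $s\in[0,h(B)]$, some $y$ has $\Delta(y,B,s)=0$. If $h(B)=\infty$, then $\Delta(y,B,s)=0$ for all $y$ and all large $s$.*

*Proof.* Let $s^\circ=1+\nu\max V$, where the maximum is over all arcs and allowed settings. For $s\ge s^\circ$, the optimal forests are exactly the cheapest spanning trees, so they do not depend on $s$.

Take $K'=1$, and write $R_s$ for the resolvent of $\sigma$. If $\sigma$ and $s$ are both multiplied by $\rho$, Lemma 2 shows that $-\rho^{-1}\ln R(y,x)\to\Delta^\sigma(y,x,s)$ as $\rho\to\infty$. We refer to this limit as *scaling*.

(a) Let $T_x$ be the hitting time of $x$ for the chain generated by $Q$. Since $R_s(z,x)=\mathbb E_z[e^{-\alpha T_x}]R_s(x,x)$, the resolvent equation at $x$ gives

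$$R_s(x,x)^{-1}=1+\sum_zq(x,z)\,\mathbb E_z\int_0^{T_x}e^{-\alpha t}\,dt.$$

The right side is nondecreasing in $s$. By scaling, so is $\Delta^\sigma(x,x,s)$, and continuity gives the first claim. The set of $(\sigma,s)$ with $0\le s\le s^\circ$ and $\Delta^\sigma(x,x,s)=0$ is compact. A point of it with largest $s$ gives a profile attaining $\overline h(x)$.

(b) We have $s\le h^\sigma(x)$. Suppose $h^\sigma(x)<s'\le h^\sigma(y)$ with $s'$ finite. The resolvent identity

$$R_{s'}-e^{s-s'}R_s=(1-e^{s-s'})R_{s'}R_s$$

implies $R_{s'}(y,x)\ge(1-e^{s-s'})R_{s'}(y,y)R_s(y,x)$. Scaling gives $\Delta^\sigma(y,x,s')=0$, which contradicts $s'>h^\sigma(x)$.

(c) For the pair $(\underline\Delta,\overline h)$, the first claim follows from (a). For the other pair, let $\sigma$ be the profile from case (c) of Lemma 3. Since $s\le\underline h(B)$, part (a) gives an $x\in B$ with $\Delta^\sigma(x,B,s)=0$. Lemmas 2 and 3 then give $\min_y\overline\Delta(y,B,s)\le2\ln C_0$. Apply this bound to $(\rho\theta,\rho s)$ and let $\rho\to\infty$. By homogeneity, the minimum is zero.

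Finally, if $\overline h(B)=\infty$, some profile has a cheapest tree rooted in $B$. If $\underline h(B)=\infty$, every profile has one. Such a tree leads every state to $B$. $\square$

## 5 Draining the Shallow States

**Theorem 3.** *If $\sum_ke^{-D_k(x)}=\infty$, then $M_n(x)\to0$.*

Let $X$ be the set of states joined to $x$ by a feeding chain for all large $k$. Each $z\in X$ satisfies $\sum_ke^{-\overline h_k(z)}=\infty$, so $\overline h_k(z)$ is a price sequence with offset zero.

Fix $z\in X$ and $L>0$, and put $\alpha_k=\exp(-\overline h_k(z)-L)\le1$. For large $n$, let $j=j(n)$ be the largest index with $\sum_{k=j}^{n-1}\alpha_k\ge1$. Then $j(n)\to\infty$ and

$$1\le\sum_{k=j}^{n-1}\alpha_k\le2.\tag{11}$$

In this section $o(1)$ refers to $n\to\infty$ with $L$ fixed. It is uniform over rules and over $k\in[j,n)$. Let $W$ be the set of states that feed $z$ for all large $k$.

**Lemma 5.** *For $j\le k<n$, $\ \mathbb P\{Y(n)=z\}\le\mathbb P\{Y(k)\in W\}+o(1)$.*

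*Proof.* Apply Theorem 2(a) with target $z$ and prices $\overline h_k(z)$. The discount rates are then $e^L\alpha_k$. By Lemma 4(a) and (4), $\phi_n(z)\ge1/C$.

If $y\notin W$, then $\underline\Delta_k(y,z,\overline h_k(z))>0$ for large $k$. This quantity tends to infinity by Lemma 1(b), so $\phi_k(y)\to0$. Iterating (5) and using (11), we obtain

$$C^{-1}\mathbb P\{Y(n)=z\mid\mathcal F_k\}\le\mathbb E[Z_n\mid\mathcal F_k]\le\exp(2Ce^L)\Big(Z_k+\sum_{i\ge k}\varepsilon_i\Big).$$

The right side is $o(1)$ on the event $\{Y(k)\notin W\}$. $\square$

**Lemma 6.** *If $\overline h_k(y)\le\overline h_k(z)$ for all large $k$, then*

$$\sum_{k=j}^{n-1}\alpha_k\mathbb P\{Y(k)=y\}\le2C^2(1+2C)e^{-\gamma L}+o(1).$$

*Proof.* Apply Theorem 2(a) with target $y$ and prices $s_k=\overline h_k(z)+L$. A forest that leads any state $y'$ to $y$ has $y$ as a root. Since $s_k>\overline h_k(y)$, we have

$$\underline\Delta_k(y',y,s_k)\ge\underline\Delta_k(y,y,s_k)>0.$$

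By Lemma 1(b) and (4), $\max\phi_k\le\eta:=2Ce^{-\gamma L}$ for large $k$. Taking expectations in (5) and summing gives

$$0\le\mathbb EZ_n\le\eta+2C\eta-C^{-1}\sum_{k=j}^{n-1}\alpha_k\mathbb P\{Y(k)=y\}+o(1).\qquad\square$$

*Proof of Theorem 3.* Suppose that some $z\in X$ has $\limsup_nM_n(z)>0$. Among such states, choose $z$ so that $\overline h_k(z)$ is eventually largest.

We have $W\subseteq X$. By the choice of $z$, each $y\in W$ either satisfies the hypothesis of Lemma 6 or has $M_k(y)\to0$. Multiply the inequality of Lemma 5 by $\alpha_k$ and sum over $j\le k<n$. With (11) and Lemma 6, this gives

$$\limsup_nM_n(z)\le2\nu C^2(1+2C)e^{-\gamma L}.$$

Neither $C$ nor $\gamma$ depends on $L$. Letting $L\to\infty$ gives a contradiction. $\square$

## 6 Lingering in the Deep States

**Theorem 4.**

*(a) If $\sum_ke^{-D_k(x)}<\infty$, then $\limsup_nM_n(x)>0$.*

*(b) If $\sum_ke^{-\underline h_k(B)}<\infty$, then $\limsup_n\mathbb P\{Y(n)\in B\}>0$ under every rule.*

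We treat the two parts together, with the following conventions.

- **Case I.** Put $(\Delta,h)=(\underline\Delta,\overline h)$ and $\mu_n=M_n$, and use Theorem 2(b). To *continue* a rule from step $j$ means to use the profiles $\sigma_k$ of that theorem for all $k\ge j$.
- **Case II.** Fix an arbitrary rule. Put $(\Delta,h)=(\overline\Delta,\underline h)$, let $\mu_n$ be the law of $Y(n)$, and use Theorem 2(c). To *continue* the rule means to leave it unchanged.

In both cases, if $j$ is large, (6) holds for all $k\ge j$ under the continued rule.

Call a set $B$ *persistent* if $\limsup_n\mu_n(B)>0$. A persistent set contains a persistent state. Define

$$t(y,B)=\inf\{s\ge0:\Delta(y,B,s)=0\},$$

with $\inf\emptyset=\infty$. This is a piecewise linear function of $\theta$, and the infimum is attained when it is finite.

**Lemma 7.** *If $y$ is persistent and $\sum_ke^{-t_k(y,B)}=\infty$, then $B$ is persistent.*

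*Proof.* Apply Theorem 2 with $s_k=t_k(y,B)$, so that $\phi_k(y)\ge1/C$. Let $0<\delta<\limsup_n\mu_n(y)$. There are arbitrarily large $j$ for which $\sum_{k\ge j}\varepsilon_k\le\delta/(2C)$ and some rule gives $\mathbb P\{Y(j)=y\}\ge\delta$. In Case II this is the fixed rule. Continue it from step $j$.

Suppose that $\mathbb P\{Y(k)\in B\}\le\delta/(4C^3)$ for every $k\ge j$. Whenever $\mathbb EZ_k\ge\delta/(2C)$, inequality (6) gives

$$\mathbb EZ_{k+1}\ge\mathbb EZ_k+\frac{\delta}{4C^2}\alpha_k-\varepsilon_k.$$

Since $\mathbb EZ_j\ge\delta/C$, induction shows that this holds for all $k\ge j$. Then $\mathbb EZ_k\to\infty$, which contradicts $Z_k\le C$. Hence $\mu_k(B)>\delta/(4C^3)$ for some $k\ge j$. As $j$ can be arbitrarily large, $B$ is persistent. $\square$

**Lemma 8.** *If $\sum_ke^{-h_k(B)}<\infty$, then $B$ is persistent.*

*Proof.* Let $W=\{y:\sum_ke^{-t_k(y,B)}=\infty\}$. By Lemma 7, it is enough to show that $W$ is persistent. This is clear if $W=\mathcal S$. Otherwise put

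$$s_k'=\min\Big\{h_k(B),\ \min_{y\notin W}t_k(y,B)\Big\}.$$

This is finite by Lemma 4(c), so it is eventually a linear form in $\theta_k$. Moreover $\sum_ke^{-s_k'}<\infty$, and in particular $s'_k\to\infty$.

Choose $L>0$ with $2Ce^{-\gamma L}\le1/(4C)$, and apply Theorem 2 with prices $s_k=s_k'-L$. For $y\notin W$ we have $s_k<t_k(y,B)$, so $\Delta_k(y,B,s_k)>0$. Lemma 1(b) and (4) give $\phi_k(y)\le1/(4C)$ for large $k$.

On the other hand, $s_k\le h_k(B)$. By Lemmas 4(c) and 1(b), some fixed state $y_0$ has $\Delta_k(y_0,B,s_k)=0$ for all large $k$. Thus $\phi_k(y_0)\ge1/C$.

Every arc has positive probability at every step, and there are arbitrarily long walks from any state to $y_0$. We can therefore choose a large $j$ such that $\mathbb P\{Y(j)=y_0\}>0$ under every rule and

$$\sum_{k\ge j}(C\alpha_k+\varepsilon_k)\le\frac1{2C}.$$

Take any rule in Case I, or the fixed rule in Case II, and continue it from step $j$. By (6), for all $n\ge j$,

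$$\frac1{2C}\le\mathbb E[Z_n\mid Y(j)=y_0]\le\frac1{4C}+C\,\mathbb P\{Y(n)\in W\mid Y(j)=y_0\}.$$

Hence $W$ is persistent. $\square$

*Proof of Theorem 4.* Part (b) is Lemma 8 in Case II.

For (a), work in Case I. There is a feeding chain $y_0,\dots,y_r=x$ with $\overline h_k(y_0)=D_k(x)$ for all large $k$. By Lemma 8, $y_0$ is persistent.

Suppose $y_i$ is persistent. If $\sum_ke^{-t_k(y_i,y_{i+1})}=\infty$, then $y_{i+1}$ is persistent by Lemma 7. If the series converges, note that feeding implies $t_k(y_i,y_{i+1})\le\overline h_k(y_{i+1})$. Then $y_{i+1}$ is persistent by Lemma 8. By induction, $x$ is persistent. $\square$

## 7 Proof of Main Result

The infimum defining $\underline h$ need not be attained. The next lemma lets us approach it without losing regularity or divergence.

**Lemma 9.** *If (3) holds, there is a positive sequence $(\omega_k)$ such that $(\theta_k,\omega_k)$ is regular and $\sum_k\exp(-\underline h_k(B^*)-\omega_k)=\infty$.*

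*Proof.* All depths are infinite at $\theta=0$. So (3) and Assumption 2 imply that some linear form $z_k=\ell_0(\theta_k)$ tends to $+\infty$.

If another form tends to $+\infty$ and is $o(z_k)$, replace $\ell_0$ by that form. Successive forms are linearly independent, so this process stops. By regularity, every form with $\ell(\theta_k)\to+\infty$ then satisfies $\ell(\theta_k)\ge cz_k$ eventually, for some $c>0$. By regularity again, $\ell(\theta_k)-cz_k$ is eventually nondecreasing.

Choose $k_1<k_2<\cdots$ so that $z_k$ is nondecreasing from $k_1$ on and

$$z_{k_{i+1}}-z_{k_i}\ge i,\qquad\sum_{k_i\le k<k_{i+1}}e^{-\underline h_k(B^*)}\ge e^{i+1}.$$

Put $\omega_k=1$ for $k<k_1$, and

$$\omega_k=i+\frac{z_k-z_{k_i}}{z_{k_{i+1}}-z_{k_i}}\qquad\text{for }k_i\le k\le k_{i+1}.$$

Each block contributes at least $1$ to the required series.

The sequence $\omega_k$ is nondecreasing and unbounded. In block $i$, its increments are at most $1/i$ times those of $z_k$. Hence adding a multiple of $\omega_k$ to an unbounded $\ell(\theta_k)$ leaves it eventually monotone and unbounded. This proves regularity. $\square$

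*Proof of Theorem 1.* Part (a) combines Theorems 3 and 4(a). The first claim of (b) follows, because $B^*$ is finite and the sequences $D_k(x)$ are eventually ordered.

Suppose $\mathcal G^*=\{g\}$. If $g$ feeds no other state, then $D^*=\overline h(B^*)$ by definition. Otherwise $\Delta^\sigma(g,x,s)=0$ for some $\sigma$, $s$ and $x\ne g$. Lemma 4(b) gives $h^\sigma(g)\le h^\sigma(x)$. The root of a cheapest tree has infinite depth, so some state of $B^*$ has infinite depth under $\sigma$. Then $D^*=\overline h(B^*)=\infty$.

If (2) now fails, some $x\in B^*$ has $\sum_ke^{-\overline h_k(x)}<\infty$. By Lemma 4(a) and selection, a piecewise linear profile $\sigma(\theta)$ attains $\overline h(x)$. The point windows given by $\sigma(\theta_k)$ are eventually linear in $\theta_k$, so they are regular. They admit just one rule, which is memoryless. By part (a) for these windows, that rule does not converge.

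Necessity in (c) is Theorem 4(b). For sufficiency, consider the pairs $(\theta,\omega)$ with $\underline h(B^*)<\infty$ and $\omega>0$. On this set, select a piecewise linear profile $\sigma(\theta,\omega)$ with

$$\max_{x\in B^*}h^{\sigma(\theta,\omega)}(x)\le\underline h(B^*)+\omega.$$

Take $\omega_k$ from Lemma 9. Put $\sigma_k=\sigma(\theta_k,\omega_k)$ for large $k$, and choose the earlier profiles arbitrarily. The corresponding point windows are regular. By Lemma 4(b), their relay depths on $B^*$ are eventually at most $\underline h_k(B^*)+\omega_k$. Part (a) shows that the rule $u_k=\sigma_k(Y(k))$ converges. $\square$

For the corollaries, we identify the forest depth with Hajek's depth. This kind of identification is classical under weak reversibility (see Trouvé, 1996; Catoni, 1999). We prove the version that we need.

**Lemma 10.** *Let the topology be level irreducible. Suppose every state uses unit temperature and the same pressure $\lambda>\lambda^*$. Put $H=f+\lambda p$ and $d(x)=S(x)+\lambda P(x)$.*

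*(a) $h^\sigma(x)=d(x)$.*

*(b) If $s<d(x)$, every optimal forest leads $x$ to a root $r$ with $H(r)\ge H(x)$.*

*(c) The least total arc cost of a spanning tree rooted at $r$ is $c_*+H(r)$, where $c_*$ does not depend on $r$. One such tree has, for each $t\ge H(r)$, no arc leaving the component of $r$ in $\{H\le t\}$.*

*Proof.* Give each arc $(y,z)$ the weight $\max\{H(y),H(z)\}$. Add a vertex $\partial$, joined to each $y$ in both directions by arcs of weight $H(y)+s$. A forest $F$ corresponds to a spanning tree directed toward $\partial$, of weight $c(F)+\sum_yH(y)$.

Let $G_t$ be the graph of arcs of weight at most $t$, and $G_{t-}$ the graph of arcs of weight less than $t$. Their components are strongly connected, by level irreducibility. Call a tree *tight* if, for every $t$, its arcs in $G_t$ span each component of $G_t$. A tight tree has the largest possible number of arcs in every $G_t$. Hence, if a tight tree exists, the trees of least weight are exactly the tight ones.

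Tight trees with any prescribed root can be built recursively. In a component of $G_t$, contract the components of $G_{t-}$, and choose a spanning tree directed toward the part containing the root. Then treat each part in the same way. The root of any other part is the tail of its outgoing arc.

Take the root to be $\partial$ and $t=H(x)+s$. If $x$ and $\partial$ lie in different components of $G_{t-}$, the construction can use the arc $(x,\partial)$. If they lie in the same component, no tight tree contains that arc. The latter happens exactly when $x$ can reach some $y$ with $H(y)<H(x)$ while staying below $H(x)+s$, that is, when $d(x)<s$. This proves (a).

In a tight tree, the path from $x$ to $\partial$ lies in $G_{H(x)+s}$. If $s<d(x)$, this path visits no state lower than $x$, which gives (b).

For (c), omit $\partial$. All tight trees have the same weight, and the arc cost of a tree rooted at $r$ is its weight minus $\sum_{y\ne r}H(y)$. If $A$ is the component of $r$ in $G_t$, a tight tree has $|A|-1$ arcs inside $A$. These are all of its arcs with tails in $A$. $\square$

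*Proof of Corollary 1.* The windows are points, so $D=\overline h$ by Lemma 4(b). By piecewise linearity, for large $\lambda$ this depth is infinite or has the form $(S'(x)+\lambda P'(x))/\tau$. Apply Theorem 1(a) and Lemma 10(a). $\square$

*Proof of Corollary 2.* By homogeneity, we may compute depths at unit temperature and then divide by $\tau_k$.

(a) Finitely many affine inequalities in $(\lambda,w)$ all have constant truth values on some region $\{\lambda>\lambda_0,\ 0<w<w_0\}$, where $\lambda_0\ge\lambda^*$. We may therefore assume that each of $D^*$ and $\underline h(B^*)$ is affine or identically infinite on this region. The windows contain the constant profile, so

$$\underline h(B^*)\le d^*\le D^*,\qquad\text{where }d^*=S^*+\lambda P^*.$$

It is enough to show that both outer quantities tend to $d^*$ as $w\downarrow0$, for each fixed $\lambda>\lambda_0$.

Let $s^\circ$ be the threshold in the proof of Lemma 4, computed for $w=1$. Suppose $\Delta^{\sigma_i}(y,x,s_i)=0$ for profiles $\sigma_i$ with widths $w_i\downarrow0$. The same holds with $s_i$ replaced by $\min\{s_i,s^\circ\}$. By continuity, it then holds for the constant profile at any limit point of these prices.

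Thus, for small $w$, a state $y$ feeds $x$ only if it does so at $w=0$. Taking $x=y$ also gives $\limsup_{w\downarrow0}\overline h(y)\le d(y)$, since a finite $d(y)$ is less than $s^\circ$. By Lemma 4(b), $D^*\to d^*$.

Now let $0\le s<d^*$. By Lemma 10(b), every optimal forest at $w=0$ has a root in $B^*$. There are finitely many forests. So for small $w$, a forest that is optimal at price $s$ for any allowed profile is also optimal at $w=0$. Hence $\underline h(B^*)\ge s$ for small $w$, and $\underline h(B^*)\to d^*$. Theorem 1 now gives (a).

(b) Let $x_0$ be a feasible state with no feasible path to $\mathcal G^*$, and let $A$ be its component in the feasible set. Let $p_{\min}$ be the least positive value of $p$, and $f^*$ the optimal value of **CP**. Choose $w_1$ with $w_1p_{\min}>f(x_0)-f^*$.

For $\lambda>\lambda^*$, use pressure $\lambda+w_1$ on $A$ and $\lambda$ elsewhere. Compared with the constant profile, each arc leaving $A$ costs at least $w_1p_{\min}$ more, and no other cost changes. By Lemma 10(c), some tree rooted at $x_0$ still has arc cost $c_*+f(x_0)$. Every tree rooted in $\mathcal G^*$ has an arc leaving $A$, so its arc cost is at least $c_*+f^*+w_1p_{\min}$.

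The cheapest trees are therefore rooted in $B^*$, and some state of $B^*$ has infinite depth. By Theorem 1(b) for the corresponding point windows, a memoryless rule that uses these profiles for all large $k$ does not converge. Such a rule is allowed when $w\ge w_1$. It is also allowed by the windows $[\lambda_k,(1+\epsilon)\lambda_k]$, since $\epsilon\lambda_k\to\infty$. $\square$

## 8 Conclusion

For regular windows on any strongly connected finite topology, two series govern compressed annealing with feedback. If (2) holds, all rules converge, uniformly. If (3) fails, no rule converges. In the remaining case a convergent rule exists, but convergence is not uniform. When the global minimum is unique, some memoryless rule then fails. Neither series depends on the proposal probabilities, provided that these are bounded away from zero.

Several questions remain. With more than one global minimum, we have not characterized when every rule converges without the convergence being uniform. The rule constructed for Theorem 1(c) uses knowledge of the topology, and it would be useful to know how much of its advantage can be learned during the run. Finally, Example 3 shows that irregular schedules need a criterion of a different kind.
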